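# A Multistep Prediction-Correction Method for Lipschitz Monotone Variational Inequalities, with Sharp Dependence on the Asymmetry of the Operator

Claude

*Autonomous unpublished manuscript*

**Abstract.** The contraction theorem of He and Liao for a monotone $L$-Lipschitz variational inequality requires the prediction stepsize $\beta$ to pass a test that can be guaranteed only for $\beta<1/L$. We admit every $\beta>0$ by means of a multistep prediction of fractional order, and we determine its cost. Suppose that the numerical range of the Jacobian lies almost everywhere in the region $|\operatorname{Im}z|\le\omega+\tan\theta\operatorname{Re}z$, where $0\le\theta<\pi/2$ and $0\le\omega\le L$. This always holds with $\omega=L$. With $\sigma=2-2\theta/\pi$, one iteration takes $O((1+\beta L)^{1/\sigma}(1+\beta\omega)^{1-1/\sigma})$ operator evaluations and projections. The constant depends only on $\theta$ and on the tolerance of the test. For $\omega=0$, the residual after $N$ evaluations is $O(N^{-\sigma})$. In particular, it is $O(N^{-2+2/l})$ for $l$-cyclically monotone Lipschitz operators with $l\ge3$. For each fixed $\theta$, these orders are optimal in high dimension among deterministic methods that use only values of the operator.

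**Key Words.** Monotone variational inequalities, prediction-correction methods, multistep methods, numerical range, oracle complexity.

## 1. Introduction

Given a nonempty closed convex set $\Omega\subset R^n$ and a monotone mapping $F:\Omega\to R^n$ with Lipschitz constant $L>0$, we seek $u^*\in\Omega$ such that

$$(\mathrm{VI}(\Omega,F))\qquad (u-u^*)^TF(u^*)\ge0,\qquad\forall u\in\Omega. \tag{1}$$

We write $\Omega^*$ for the solution set, $P_\Omega$ for the projection, and $N_\Omega$ for the normal cone. Accuracy is measured by the residual
$$r(u):=\operatorname{dist}(0,F(u)+N_\Omega(u)),$$
and $D$ denotes the distance from the starting point to $\Omega^*$.

He and Liao (Ref. 1) regard the extragradient method (Ref. 2) as an explicit prediction $\bar u=P_\Omega[u-\beta F(u)]$ followed by a correction, whose stepsize they optimize. Let $\nu\in(0,1)$, and let $\gamma\in(0,2)$ be a relaxation factor. Their Theorem 6.1 states that, if

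$$\beta\|F(u)-F(\bar u)\|\le\nu\|u-\bar u\|, \tag{2}$$

then the corrected point $u^+$ satisfies

$$\|u^+-u^*\|^2\le\|u-u^*\|^2-[\gamma(2-\gamma)(1-\nu)/2]\,\|u-\bar u\|^2,\qquad\forall u^*\in\Omega^*. \tag{3}$$

In general, (2) keeps $\beta$ at the order $1/L$, and (3) then gives a residual $\varepsilon$ within $O((LD/\varepsilon)^2)$ evaluations of $F$. Their paper ends by asking whether the multistep methods for differential equations have counterparts for (1).

Later work established an ergodic gap estimate for this method (Ref. 3) and a last-iterate estimate for the extragradient method (Ref. 4). Anchored methods reduce the residual complexity to $O(LD/\varepsilon)$, which is optimal over all monotone mappings (Refs. 5–7). For gradients, the optimal order is $(LD/\varepsilon)^{1/2}$ (Refs. 8–9).

Between these two cases, polynomial approximation gives faster methods for linear equations, and local rates for smooth unconstrained problems (Refs. 10–11). Acceleration is also available when a gradient part of $F$ and the remainder can be evaluated separately (Ref. 12). These are the closest results known to us. They give no global acceleration for a nonlinear constrained problem in which only $F$ can be evaluated.

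We remove restriction (2). The correction of Ref. 1 is kept, and the prediction is computed by a linear multistep formula. Its cost depends on two parameters $(\theta,\omega)$, defined in Section 2, which measure the asymmetry of the Jacobian. For $\varepsilon\le LD$, the resulting complexities are as follows, with constants depending on $\theta$ and $\nu$.

| Monotone Lipschitz mapping | $(\theta,\omega)$ | Order of evaluations for $r\le\varepsilon$ |
|---|---|---|
| arbitrary | $(0,L)$ | $LD/\varepsilon$ |
| gradient | $(0,0)$ | $(LD/\varepsilon)^{1/2}$ |
| sectorial Jacobian | $(\theta,0)$ | $(LD/\varepsilon)^{\pi/(2\pi-2\theta)}$ |
| $l$-cyclically monotone, $l\ge3$ | $(\pi/l,0)$ | $(LD/\varepsilon)^{l/(2l-2)}$ |
| skew part of Jacobian bounded by $\omega$ | $(0,\omega)$ | $(LD/\varepsilon)^{1/2}+\sqrt{L\omega}\,D/\varepsilon$ |

The first two rows recover the known optimal orders. For the last three, the best earlier bound that we know in this setting is $O(LD/\varepsilon)$. Every row is matched by a lower bound for deterministic methods in high dimension.

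Several ingredients are borrowed:

- Correcting an implicit step that has a relative error is due to Refs. 13–14; see also Ref. 15.
- Fractional multistep formulas come from Ref. 16, and the extrapolation of $F$ comes from Ref. 17.
- The multiplier technique is that of Refs. 18–20, with the continuation argument of Ref. 19.
- Repeated regularization is used to obtain small gradients in Refs. 9 and 21.

The principal new ingredient is Lemma 4.2. It gives a multiplier that is valid for nonlinear mappings and has, at low frequencies, the full phase permitted by linear ones.

Section 2 fixes the notation, and Section 3 treats the correction. The multiplier inequality is proved in Section 4 and applied to the multistep formula in Section 5. Section 6 contains the method and the main theorem. The lower bound is in Section 7, and Section 8 concludes.

We assume throughout that $\Omega^*\ne\varnothing$ and that $\Omega$ has interior points. The second assumption loses nothing: otherwise, one works in the affine hull of $\Omega$ with the component of $F$ parallel to it, which changes neither $\Omega^*$ nor $r$.

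## 2. Preliminaries

Fix $\theta\in[0,\pi/2)$ and $\omega\in[0,L]$, and put

$$a:=\tan\theta,\qquad A:=a+2,\qquad\varphi:=\pi/2-\theta,\qquad\sigma:=2-2\theta/\pi\in(1,2],$$

$$W(\beta):=(1+\beta L)^{1/\sigma}(1+\beta\omega)^{1-1/\sigma}. \tag{4}$$

The letter $C$ denotes positive constants that depend only on $\theta$ and may change from line to line.

**Definition 2.1.** The monotone Lipschitz mapping $F$ is of type $(\theta,\omega)$ if, at almost every point of $\Omega$, its Jacobian $J$ satisfies

$$|p^TJq-q^TJp|\le a(p^TJp+q^TJq)+\omega(\|p\|^2+\|q\|^2),\qquad\forall p,q\in R^n. \tag{5}$$

Equivalently, for each complex unit vector $\zeta=p+iq$, the number $z=\zeta^*J\zeta$ satisfies $|\operatorname{Im}z|\le\omega+a\operatorname{Re}z$.

**Example 2.1.** If $\|J-J^T\|\le2\omega$ almost everywhere, then $F$ is of type $(\theta,\omega)$ for every $\theta$. Hence $\omega=L$ is always admissible. The test mappings of Ref. 1 are sums of a gradient and a skew-symmetric linear map $B$, so they are of type $(0,\|B\|)$.

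**Example 2.2.** Let $l\ge3$. The mapping $F$ is $l$-cyclically monotone if
$$\sum_{j=1}^l(x_j-x_{j-1})^TF(x_j)\ge0\qquad\text{whenever }x_0=x_l.$$
By a theorem of Asplund (Ref. 22), a linear map has this property if and only if its numerical range lies in the sector $|\arg z|\le\pi/l$. Shrinking a cycle to a point of differentiability shows that the property passes from $F$ to its Jacobian. Thus, an $l$-cyclically monotone Lipschitz mapping is of type $(\pi/l,0)$.

From now on, $F$ is of type $(\theta,\omega)$.

**Lemma 2.1.** If $J$ is monotone, $\|J\|\le L$, and (5) holds, then

$$p^TJp\ge\|Jp\|^2/(A^2L)-\omega\|p\|^2,\qquad\forall p\in R^n. \tag{6}$$

**Proof.** Monotonicity gives $q^TJp+p^TJq\le p^TJp+q^TJq$. Adding (5), we obtain
$$2q^TJp\le A\,p^TJp+\omega\|p\|^2+AL\|q\|^2.$$
Now take $q=Jp/(AL)$. □

A *regularized operator of modulus* $\mu>0$ is an operator

$$T(x)=F(x)+\mu x-b+N_\Omega(x),\qquad b\in R^n. \tag{7}$$

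It is maximal monotone and $\mu$-strongly monotone. Hence $T^{-1}$ is single valued and $1/\mu$-Lipschitz on $R^n$. We write $x^*:=T^{-1}(0)$.

For sequences $y=(y_k)_{k\in Z}$ in $R^n$, the symbols $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ refer to $\ell^2$. We put $\hat y(\xi):=\sum_ky_ke^{-ik\xi}$ and identify a convolution operator with its Fourier symbol. The difference $(\Delta y)_k:=y_k-y_{k-1}$ has the symbol

$$s(\xi)=1-e^{-i\xi},\qquad 2|\xi|/\pi\le|s(\xi)|\le|\xi|\quad\text{for }|\xi|\le\pi.$$

## 3. Correction Step

Let $u\in\Omega$ and $\beta>0$. We call $(\bar u,d)$ a *prediction with stepsize* $\beta$ if $\bar u\in\Omega$ and

$$d\in\beta F(\bar u)+N_\Omega(\bar u),\qquad\|d-e\|\le\nu\|e\|,\qquad\text{where }e:=u-\bar u. \tag{8}$$

The explicit pair

$$\bar u=P_\Omega[u-\beta F(u)],\qquad d=e-\beta[F(u)-F(\bar u)] \tag{9}$$

is a prediction exactly when (2) holds. If $e=0$ in (8), then $u\in\Omega^*$. Otherwise $d\ne0$, and we use the correction of Ref. 1,

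$$u^+=P_\Omega[u-\gamma\beta\tau F(\bar u)],\qquad\tau:=e^Td/\|d\|^2. \tag{10}$$

The argument of Refs. 1 and 15 needs only (8). We include it for completeness.

**Lemma 3.1.** Let (8) hold with $e\neq0$, and put $\eta:=e^Td/\|d\|$. Then, for every $u^*\in\Omega^*$,

$$\max\{\|d\|/2,\ \sqrt{1-\nu^2}\,\|e\|\}\le\eta\le\|u-u^*\|, \tag{11}$$

$$\|u^+-u^*\|^2\le\|u-u^*\|^2-\gamma(2-\gamma)\eta^2. \tag{12}$$

**Proof.** By (8), $2e^Td\ge\|d\|^2+(1-\nu^2)\|e\|^2$, which gives the lower bound in (11). The upper bound follows from $d^T(\bar u-u^*)\ge0$.

Let $h:=u-u^+$. We use in turn the projection inequality for (10), the inequality $F(\bar u)^T(\bar u-u^*)\ge0$, and the inclusion in (8):
$$h^T(u^+-u^*)\ge\gamma\tau\beta F(\bar u)^T(u^+-u^*)\ge\gamma\tau\beta F(\bar u)^T(u^+-\bar u)\ge\gamma\tau\,d^T(e-h).$$
Therefore,
$$\|u-u^*\|^2-\|u^+-u^*\|^2\ge\|h\|^2+2\gamma\tau d^T(e-h)=\|h-\gamma\tau d\|^2+\gamma(2-\gamma)\eta^2.\qquad\square$$

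It remains to produce (8) cheaply when $\beta L$ is large.

## 4. Multiplier Inequality

Define

$$M(\xi):=i\xi+a|\xi|+\xi^2,\qquad\frac1{m(\xi)}:=\sum_{j\in Z}\frac1{M(\xi+2\pi j)},\qquad\xi\notin2\pi Z. \tag{13}$$

The series converges absolutely, and its terms have positive real parts. Thus $m$ is well defined and $2\pi$-periodic, $\operatorname{Re}m>0$, and $m(-\xi)=\overline{m(\xi)}$. We shall use

$$|M(\xi)|^2\ge\xi^2(1+\xi^2)\quad(\xi\in R),\qquad\sum_{j\ne0}(\xi+2\pi j)^{-2}\le1/4\quad(|\xi|\le\pi). \tag{14}$$

**Lemma 4.1.** For $0<\xi\le\pi$,

$$\xi/2\le|m(\xi)|\le3A\xi, \tag{15}$$

$$\max\{0,\varphi-A\xi\}\le\arg m(\xi)\le\pi/2-\xi/4. \tag{16}$$

**Proof.** By (14), $1/m=1/M+E$ with $|E|\le1/4$. Hence $1/|m|\le1/\xi+1/4\le2/\xi$. If $\xi+a\ge1$, then
$$|m|\le1/\operatorname{Re}(1/M)=\xi[\xi+a+1/(\xi+a)]\le3A\xi.$$
If $\xi+a<1$, then $|M|\le\sqrt2\,\xi<2$, so that $|m|=|M|/|1+EM|\le3\xi$. This proves (15).

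The function
$$g(t):=-\operatorname{Im}\frac1{M(t)}=\frac1{t[(t+a)^2+1]}$$
decreases on $(0,\infty)$. Consequently, the alternating sum
$$-\operatorname{Im}(1/m(\xi))=g(\xi)-g(2\pi-\xi)+g(2\pi+\xi)-\cdots$$
lies in $[0,g(\xi)]$. Since $\operatorname{Re}(1/m)\ge\operatorname{Re}(1/M)$, we get
$$0\le\arg m\le\arg M=\pi/2-\arctan(a+\xi)\le\pi/2-\xi/4.$$

It remains to show $\arg m\ge\varphi-A\xi$, and we may assume $A\xi\le\pi/2$. Then $\xi<1$ and $|M|\le A\xi$, so
$$|\arg(1+EM)|\le\arcsin(A\xi/4)\le A\xi/2.$$
Also, $\arg M\ge\varphi-\xi\ge\varphi-A\xi/2$. The claim follows from $m=M/(1+EM)$. □

The idea of the next proof is to join the iterates by a curve, span the curve by a harmonic surface inside $\Omega$, and integrate (5) over that surface. Definition (13) is chosen so that the boundary term involves $F$ only at the iterates.

**Lemma 4.2.** Let $x_k\in\Omega$, $k\in Z$, and put $y_k:=x_k-x_0$ and $f_k:=F(x_k)-F(x_0)$. If $y\in\ell^2$, then

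$$\langle f,my\rangle\ge\|\Delta f\|^2/(A^2L)-C\omega\|y\|\,\|\Delta y\|. \tag{17}$$

If, in addition, $n_k\in N_\Omega(x_k)$ and $\tilde n:=(n_k-n_0)_k\in\ell^2$, then

$$\langle\tilde n,my\rangle\ge0. \tag{18}$$

**Proof.** *Smoothing.* Let $\varrho$ be a smooth probability density with compact support in the interior of $\Omega$. The mappings
$$F_\epsilon(x):=\int F((1-\epsilon)x+\epsilon x')\varrho(x')\,dx'$$
are smooth near $\Omega$. They are monotone and $L$-Lipschitz, and they satisfy (5) at every point of $\Omega$. As $\epsilon\to0$, the associated sequences $f^\epsilon$ converge to $f$ termwise and are dominated by $L\|y_k\|$, so they converge in $\ell^2$. We may therefore assume that $F$ is smooth.

*Interpolation.* Define $X:R\to R^n$ through its Fourier transform,
$$\hat X(\xi):=m(\xi)\hat y(\xi)/M(\xi),\qquad\xi\in R.$$
Split $R$ into translates of $[-\pi,\pi]$. Then (14)–(15) give $X\in H^1(R)$, and Fourier inversion together with (13) gives $X(k)=y_k$. Moreover,
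$$(|\xi|+\xi^2)/|M(\xi)|^2\le2\min\{|\xi|^{-1},\xi^{-2}\},$$
and hence

$$\frac1{2\pi}\int_R(|\xi|+\xi^2)\|\hat X\|^2d\xi\le C\int_{-\pi}^{\pi}|\xi|\,\|\hat y\|^2d\xi\le C\|y\|\,\|\Delta y\|. \tag{19}$$

Let $|\partial|$ be the operator with symbol $|\xi|$. For $G\in H^1(R;R^n)$, the periodization of $\hat G$ is the transform of the sequence $(G(k))_k$. Since $M\hat X=m\hat y$ is periodic, the Plancherel identity yields

$$\int_R\big[G^T(X'+a|\partial|X)+G'^TX'\big]dt=\sum_kG(k)^T(my)_k. \tag{20}$$

*Feasibility of the curve.* Let $\{x\mid p^Tx\le c\}$ be a halfspace containing $\Omega-x_0$; necessarily $c\ge0$. Put $\zeta:=p^TX$ and $g:=\max\{\zeta-c,0\}$. Then $g\in H^1(R)$, and $g$ vanishes at the integers. We have
$$\int g\zeta'=\int gg'=0,\qquad\int g'\zeta'=\int(g')^2,$$
$$\int g\,|\partial|\zeta=\frac1{2\pi}\iint\frac{[g(t)-g(t')][\zeta(t)-\zeta(t')]}{(t-t')^2}\,dt\,dt'\ge0.$$
Thus (20), with $G=gp$, forces $g=0$. It follows that $x_0+X(t)\in\Omega$ for all $t$.

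*Harmonic extension.* Let $U(t,h)$, $h>0$, be the Poisson extension of $X$, whose Fourier transform in $t$ is $e^{-h|\xi|}\hat X(\xi)$. Its values are averages of values of $X$, so $x_0+U\in\Omega$. Define
$$I(h):=\int_R[F(x_0+U)-F(x_0)]^T(U_t-aU_h)\,dt.$$
The map $h\mapsto U(\cdot,h)$ is smooth from $(0,\infty)$ into $H^2(R)$, and the Jacobian $J$ of $F$ at $x_0+U$ is bounded and continuous. We may thus differentiate, use $U_{hh}=-U_{tt}$, and integrate by parts in $t$. By (5),
$$I'(h)=\int_R\big[U_t^TJU_h-U_h^TJU_t-a(U_t^TJU_t+U_h^TJU_h)\big]dt\le\omega\int_R(\|U_t\|^2+\|U_h\|^2)\,dt.$$

As $h\to\infty$, $I(h)\to0$. As $h\to0$, we have $U\to X$, $U_t\to X'$, and $U_h\to-|\partial|X$ in $L^2$. With $G:=F(x_0+X)-F(x_0)\in H^1$, integration over $h$ gives

$$\int_RG^T(X'+a|\partial|X)\,dt\ge-\frac\omega{2\pi}\int_R|\xi|\,\|\hat X\|^2d\xi. \tag{21}$$

Since $G'=JX'$ and $\|(\Delta f)_k\|^2\le\int_{k-1}^k\|G'\|^2dt$, Lemma 2.1 gives

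$$\int_RG'^TX'\,dt\ge\frac{\|\Delta f\|^2}{A^2L}-\frac\omega{2\pi}\int_R\xi^2\|\hat X\|^2d\xi. \tag{22}$$

Relations (19)–(22) prove (17).

*Normal cone.* The mapping $x\mapsto(x-P_\Omega[x])/\epsilon$ is the Lipschitz gradient of a convex function on $R^n$, so it is of type $(\theta,0)$. It takes the value $n_k$ at $x_k+\epsilon n_k$. Applying (17) to this mapping on $R^n$, we get $\langle\tilde n,m(y+\epsilon\tilde n)\rangle\ge0$. Letting $\epsilon\to0$ proves (18). □

## 5. Multistep Projection Method

Let $T$ be the regularized operator (7). Put
$$K:=(1+L/\mu)^{1/\sigma},\qquad\rho:=\frac{4A-1}{4A+1},\qquad\delta(z):=\frac{1-z}{1-\rho z},$$

$$\Lambda(z):=\mu K(1-z)+21A^3L\,\delta(z)^\sigma=\sum_{j\ge0}\lambda_jz^j. \tag{23}$$

We use the principal power, noting that $\operatorname{Re}\delta>0$ in the open unit disc. The function $\Lambda$ is continuous on the closed disc, its coefficients are real, and $\lambda_0>0$. Thus
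$$(\Lambda y)_k:=\sum_{j\ge0}\lambda_jy_{k-j}$$
defines a bounded operator on $\ell^2$ with symbol $\Lambda(e^{-i\xi})$. It discretizes a combination of derivatives of orders $1$ and $\sigma$.

**Lemma 5.1.** For all $y,y'\in\ell^2$,

$$\langle\Lambda y,my\rangle\ge C^{-1}\mu K\|\Delta y\|^2+(A^2L/4)\|\Delta my\|^2, \tag{24}$$

$$|\langle\Lambda y,y'\rangle|\le C\mu K\|\Delta y\|\,(\|y'\|+K\|\Delta y'\|). \tag{25}$$

**Proof.** It suffices to compare symbols for $0<\xi\le\pi$. Let $\psi:=\arg m(\xi)$. By (16), $\varphi/(2A)\le\psi+\xi/2\le3\pi/4$. Since $\arg s=\pi/2-\xi/2$,

$$\operatorname{Re}(\bar ms)=|m||s|\sin(\psi+\xi/2)\ge C^{-1}|s|^2. \tag{26}$$

Next,
$$1/\delta(e^{-i\xi})=[(1+\rho)-i(1-\rho)\cot(\xi/2)]/2.$$
Hence $\arg\delta=\pi/2-\chi$, where
$$\pi/2\ge\chi:=\arctan(4A\tan(\xi/2))\ge\arctan(2A\xi)\ge\min\{\pi/3,\ 6A\xi/5\}.$$
Because $\sigma\pi/3-\varphi\ge\pi/6$ and $\sigma\ge1$, this implies
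$$\sigma\chi-\min\{\varphi,A\xi\}\ge\xi/6.$$
Using $\sigma\pi/2=\pi/2+\varphi$ and (16), we obtain
$$-\pi/2+\xi/4\le\sigma\arg\delta-\psi\le\pi/2-\xi/6.$$
The cosine of this angle is at least $\sin(\xi/6)\ge\xi/7$. Also, $|\delta|^\sigma\ge(|s|/2)^\sigma\ge|s|^2/4$. By (15),
$$21A^3L\operatorname{Re}(\bar m\delta^\sigma)\ge(3/4)A^3L\,\xi|m||s|^2\ge(A^2L/4)|m|^2|s|^2.$$
Together with (26), this proves (24).

Finally, $L\le\mu K^\sigma$ and $|\delta|\le|s|/(1-\rho)$. Therefore $|\Lambda|\le C\mu K|s|(1+K|s|)$, which gives (25). □

For a positive integer $Q$, define the weights
$$w_k:=\max\{0,\min\{k/Q,\ 1,\ 3-k/Q\}\},\qquad k\in Z.$$

**Multistep Projection Method (MP Method)**

Step 0. Given $x_0\in\Omega$ and $v_0\in T(x_0)$, set $x_{-1}=x_0$.

Step 1. For $k=1,\dots,2Q$, compute
$$h_k=\sum_{j=1}^{k-1}\lambda_j(x_{k-j}-x_0)+2F(x_{k-1})-F(x_{k-2})+\mu x_0-b-(1-w_k)v_0,$$
$$x_k=P_\Omega[x_0-h_k/(\lambda_0+\mu)].$$

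Step 2. Return $\bar x=(x_{Q+1}+\cdots+x_{2Q})/Q$.

Each value of $k$ requires one new evaluation of $F$ and one projection.

**Theorem 5.1.** There is a constant $C_0\ge1$, depending only on $\theta$, with the following property. If $\mu\ge C_0\omega$ and $Q=\lceil C_0K\rceil$, then

$$\|\bar x-x^*\|\le\|v_0\|/(2000\mu). \tag{27}$$

**Proof.** For the analysis, continue Step 1 for all $k\ge1$, and put $x_k=x_0$ and $v_k=v_0$ for $k\le0$. Define $y$ and $f$ as in Lemma 4.2. The recursion is then the case $t=0$, $g_k=-w_kv_0$ of the system

$$(\Lambda y-\Delta^2f)_k+ty_k+v_k-v_0=g_k,\qquad v_k\in T(x_k). \tag{28}$$

For every $t\ge0$ and every input $g$ vanishing for $k\le0$, this system has a unique solution with the stated values for $k\le0$. It is computed by successive projections, and $y_k$ depends only on $g_1,\dots,g_k$.

*An a priori estimate.* Suppose that $g,y\in\ell^2$, and put $Y:=K\|\Delta y\|$. We have
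$$v_k-v_0=f_k+\mu y_k+n_k-n_0,\qquad n_k\in N_\Omega(x_k),$$
and (28) shows that $(n_k-n_0)_k\in\ell^2$. Take the inner product of (28) with $my$. Note that $\langle y,my\rangle\ge0$ and
$$|\langle\Delta^2f,my\rangle|\le\|\Delta f\|\,\|\Delta my\|\le\|\Delta f\|^2/(A^2L)+(A^2L/4)\|\Delta my\|^2.$$
The last two terms are absorbed by (17) and (24). Using also (18), we obtain

$$\mu Y^2\le CK|\langle g,my\rangle|+C\omega Y\|y\|. \tag{29}$$

By (25), $\|\Delta f\|\le L\|\Delta y\|$, and $L\le\mu K^2$, we also have

$$|\langle\Lambda y-\Delta^2f,y'\rangle|\le C\mu Y(\|y'\|+K\|\Delta y'\|),\qquad\forall y'\in\ell^2. \tag{30}$$

Now take the inner product of (28) with $y$. Strong monotonicity and (30) give
$$\mu\|y\|^2\le\|g\|\|y\|+C\mu Y(\|y\|+Y),$$
so that $\|y\|\le C(Y+\|g\|/\mu)$. On the other hand, $|m|\le C|s|$, and so (29) gives $Y\le C(\|g\|+\omega\|y\|)/\mu$. If $C_0$ is large enough, these two inequalities imply

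$$\|y\|\le\Gamma\|g\|,\qquad\Gamma:=C/\mu, \tag{31}$$

uniformly in $t\ge0$.

*Square summability.* Call $t$ stable if every input $g\in\ell^2$ produces $y\in\ell^2$. Write $\|\cdot\|_k$ for the norm of a sequence truncated after the index $k$. Multiplying (28) by the terms of $y$ and summing up to $k$, we get
$$t\|y\|_k\le\big(\max_{|z|=1}|\Lambda(z)|+4L\big)\|y\|_k+\|g\|.$$
Hence all large $t$ are stable.

If $t$ is stable, then (31), applied to truncated inputs, gives $\|y\|_k\le\Gamma\|g\|_k$ for every input. Let $t'\ge0$ satisfy $|t-t'|\le1/(2\Gamma)$. A solution for $t'$ with input $g\in\ell^2$ is a solution for $t$ with input $g+(t-t')y$. Therefore $\|y\|_k\le2\Gamma\|g\|$ for all $k$, and $t'$ is stable. After finitely many such steps, we conclude that $t=0$ is stable.

*The error.* Take $t=0$ and $g_k=-w_kv_0$, and put $R_0:=\|v_0\|/\mu$. We have $\|w\|^2\le3Q$ and $\|\Delta w\|^2=2/Q$. By (31), $\|y\|\le CR_0\sqrt Q$, and hence
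$$|\langle g,my\rangle|\le C\|\Delta g\|\,\|y\|\le C\mu R_0^2.$$
Substitution into (29) gives

$$Y\le CR_0\big(\sqrt K+(\omega/\mu)\sqrt Q\big). \tag{32}$$

Let $y'_k:=x_k-T^{-1}((1-w_k)v_0)$. This sequence agrees with $y$ outside a finite set. Since $T^{-1}$ is $1/\mu$-Lipschitz and $Q\ge K$,
$$K\|\Delta y'\|\le Y+KR_0\|\Delta w\|\le Y+R_0\sqrt{2K}.$$
Strong monotonicity, (28), and (30) yield
$$\mu\|y'\|^2\le\sum_k[v_k-(1-w_k)v_0]^Ty'_k=-\langle\Lambda y-\Delta^2f,y'\rangle\le C\mu Y(\|y'\|+K\|\Delta y'\|).$$
Thus $\|y'\|\le C(Y+R_0\sqrt K)$. For $Q<k\le2Q$, we have $y'_k=x_k-x^*$. By (32),
$$\|\bar x-x^*\|\le\|y'\|/\sqrt Q\le CR_0\big(\sqrt{K/Q}+\omega/\mu\big).$$
This proves (27) when $C_0$ is large enough. □

## 6. Prediction-Correction Method with Arbitrary Stepsizes

Theorem 5.1 turns a residual bound into a distance bound. For (8), we also need the opposite passage, and we obtain it from a more strongly regularized problem.

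Let $T$ have modulus $\mu$, and let $x\in\Omega$. A *halving step* for $(T,x)$ is the computation of a pair

$$x^+\in\Omega,\quad v^+\in T(x^+),\qquad\text{with}\quad\|v^+\|\le(\mu/2)\|x-x^*\|. \tag{33}$$

Then $\|x^+-x^*\|\le\|x-x^*\|/2$. Consequently, $j$ successive halving steps started at $x$ give a pair $v\in T(\bar x)$ with

$$\|v\|\le2^{-j}\mu\|x-x^*\|\le\mu\|x-\bar x\|/(2^j-1). \tag{34}$$

In what follows, *cost* means the number of evaluations of $F$ plus the number of projections onto $\Omega$.

**Lemma 6.1.** A halving step for an operator of modulus $\mu$ can be carried out at a cost $S(\mu)\le CW(1/\mu)$.

**Proof.** The construction is recursive and uses the following operation. The operator $T':=T+15\mu(\cdot-x)$ has modulus $16\mu$. Its zero $x'$ is a resolvent of $T$ at $x$, so $\|x-x'\|\le\|x-x^*\|$. A halving step for $(T',x)$ gives $v'\in T'(\tilde x)$ with
$$\|v'\|\le8\mu\|x-x^*\|,\qquad\|\tilde x-x\|\le(3/2)\|x-x^*\|.$$
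Thus, at the cost $S(16\mu)$, we obtain

$$\tilde v:=v'-15\mu(\tilde x-x)\in T(\tilde x),\qquad\|\tilde v\|\le31\mu\|x-x^*\|. \tag{35}$$

*Case 1: $\mu\ge3L$.* Take $x^+=P_\Omega[(b-F(x))/\mu]$ and $v^+=F(x^+)-F(x)$. Then $v^+\in T(x^+)$ and $\|x^+-x^*\|\le\|x-x^*\|/3$. Hence $\|v^+\|\le(4\mu/9)\|x-x^*\|$, and $S(\mu)=3$.

*Case 2: $C_0\omega\le\mu<3L$.* Apply (35) at $x$, and run the MP method from the resulting pair. By Theorem 5.1, its output satisfies

$$\|\bar x-x^*\|\le\|x-x^*\|/62. \tag{36}$$

A second application of (35), now at $\bar x$, gives (33). Therefore,
$$S(\mu)\le2S(16\mu)+C(L/\mu)^{1/\sigma}.$$
The recursion reaches Case 1 at a depth $j$ with $2^j\le2(3L/\mu)^{1/4}$. Since $2\cdot16^{-1/\sigma}\le1/2$, summing over the levels gives

$$S(\mu)\le C(1+L/\mu)^{1/\sigma}\qquad\text{in Cases 1 and 2}. \tag{37}$$

*Case 3: $\mu<\min\{C_0\omega,3L\}$.* Here we obtain (36) from the hybrid steps of Ref. 14. Let $\beta:=1/(C_0\omega)$, so that $\beta\mu<1$. The operator $T+(\cdot-x)/\beta$ falls under (37). Two halving steps for it, started at $x$, give a pair $(\tilde x,v)$. Put $e:=x-\tilde x$ and $d:=e+\beta v$. By (34),
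$$d\in\beta T(\tilde x),\qquad\|d-e\|\le(1+\beta\mu)\|e\|/3\le(2/3)\|e\|.$$
Hence $2e^Td-\|d\|^2\ge\|e\|^2/2$, and
$$\|P_\Omega[x-d]-x^*\|^2\le\|x-x^*\|^2-2\beta\mu\|\tilde x-x^*\|^2-\|e\|^2/2\le(1-\beta\mu/4)\|x-x^*\|^2.$$
At most $C\omega/\mu$ repetitions of the update $x\mapsto P_\Omega[x-d]$ give (36), and then (35) gives (33). Since $\omega\le L$,
$$S(\mu)\le S(16\mu)+C(\omega/\mu)(L/\omega)^{1/\sigma}.$$
The last term equals $C(L/\mu)^{1/\sigma}(\omega/\mu)^{1-1/\sigma}$ and decreases by the factor $16$ at each level. Summing until (37) applies completes the proof. □

We can now state the method.

**Multistep Prediction-Correction Method (MPC Method)**

Step 0. Choose $u^0\in\Omega$, $\nu\in(0,1)$, $\gamma\in(0,2)$, and any positive stepsizes $\beta_k$. Set $j_\nu=\lceil\log_2(1+1/\nu)\rceil$ and $k=0$.

Step 1. Compute the explicit pair $(\bar u^k,d^k)$ from (9), with $u=u^k$ and $\beta=\beta_k$. If it satisfies (8), go to Step 3.

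Step 2. Starting at $u^k$, make $j_\nu$ halving steps for the operator $F+(\cdot-u^k)/\beta_k+N_\Omega$. Denote the last pair by $(\bar u^k,v)$, and set $d^k=u^k-\bar u^k+\beta_kv$.

Step 3. If $\bar u^k=u^k$, stop. Otherwise, set
$$\tau_k=(u^k-\bar u^k)^Td^k/\|d^k\|^2,\qquad u^{k+1}=P_\Omega[u^k-\gamma\beta_k\tau_kF(\bar u^k)].$$
Increase $k$ by one, and return to Step 1.

The preceding analysis leads to the main result.

**Theorem 6.1.** Let $F$ be monotone, $L$-Lipschitz, and of type $(\theta,\omega)$ on $\Omega$, and let $\Omega^*\ne\varnothing$. Let $W$ be given by (4). The MPC method can stop only at a solution, and it has the following properties, in which $C$ depends only on $\theta$.

(i) For every $\beta_k>0$ and every $u^*\in\Omega^*$,

$$\|u^{k+1}-u^*\|^2\le\|u^k-u^*\|^2-\gamma(2-\gamma)\max\big\{(1-\nu^2)\|u^k-\bar u^k\|^2,\ \beta_k^2\,r(\bar u^k)^2/4\big\}. \tag{38}$$

(ii) Iteration $k$ uses at most $Cj_\nu W(\beta_k)$ evaluations of $F$ and projections.

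(iii) If $\inf_k\beta_k>0$ and the method does not stop, then $\{u^k\}$ and $\{\bar u^k\}$ converge to the same solution.

(iv) Let $\beta_k=2^k/L$. Then $r(\bar u^k)\le2^{1-k}LD$ at every iteration. For each $\varepsilon>0$, the method reaches and maintains $r(\bar u^k)\le\varepsilon$ after a total cost of at most

$$Cj_\nu\,(1+LD/\varepsilon)^{1/\sigma}(1+\omega D/\varepsilon)^{1-1/\sigma},\qquad\sigma=2-2\theta/\pi. \tag{39}$$

**Proof.** The pair from Step 2 satisfies the inclusion in (8) by construction. It satisfies the inequality in (8) by (34), with $\mu=1/\beta_k$. Since $r(\bar u^k)\le\|d^k\|/\beta_k$, Lemma 3.1 gives (i). Lemma 6.1 gives (ii).

Under the assumptions of (iii), inequality (38) shows that $\{u^k\}$ is bounded, that $u^k-\bar u^k\to0$, and that $r(\bar u^k)\to0$. The graph of $F+N_\Omega$ is closed, so every cluster point is a solution. The distance from $u^k$ to such a point is nonincreasing, and hence it tends to zero.

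For (iv), inequalities (11) and (38) give $r(\bar u^k)\le2D/\beta_k$. The first index with $\beta_k\ge2D/\varepsilon$ satisfies $\beta_k\le\max\{1/L,4D/\varepsilon\}$, so $W(\beta_k)\le4W(D/\varepsilon)$. Since $W(2\beta)\ge\sqrt{3/2}\,W(\beta)$ for $\beta L\ge1$, the bounds in (ii) sum to (39). □

**Remark 6.1.** When (2) holds, Step 2 is skipped and the iteration is that of He and Liao. Since $1-\nu^2>(1-\nu)/2$, inequality (38) then implies (3). Thus Theorem 6.1 contains their theorem.

**Remark 6.2.** Suppose that $\operatorname{dist}(u,\Omega^*)\le\kappa r(u)$ on $\Omega$, and take $\beta_k\equiv\kappa$. By (11),
$$\operatorname{dist}(u^k,\Omega^*)\le\|e\|+\|d\|\le3\eta/\sqrt{1-\nu^2}.$$
By (12), each iteration multiplies the squared distance to $\Omega^*$ by at most $1-\gamma(2-\gamma)(1-\nu^2)/9$. Halving the distance therefore costs $O(W(\kappa))$. The same argument with the explicit stepsize $\nu/L$ gives $O((1+\kappa L)^2)$.

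**Remark 6.3.** The value of $\omega$ need not be known. With any trial value $\omega'\le L$, Step 2 has a predetermined cost and preserves the inclusion in (8), while the inequality in (8) can be checked. Try $\omega'=\min\{2^j/\beta_k,L\}$ for $j=0,1,\dots$, until that inequality holds. This happens at the latest when $\omega'\ge\omega$. Since $\sigma>1$, the total cost is still at most $Cj_\nu W(\beta_k)$.

One may also interleave these trials for a prescribed sequence of angles $\theta_1,\theta_2,\dots$, giving $\theta_i$ the fraction $2^{-i}$ of the work. The resulting method needs only $L$. It satisfies (39) for all the $\theta_i$ simultaneously, with constants depending on $i$.

## 7. Optimality

We now show that the order of (39) cannot be reduced, even for affine equations. The proof combines the reduction to polynomials of Ref. 23 with a Markov inequality at a corner, of the kind proved in Ref. 24. Let
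$$\Sigma:=e^{i\theta}[0,L]\ \cup\ e^{-i\theta}[0,L]\ \cup\ i[-\omega,\omega].$$

**Lemma 7.1.** Let $\beta L\ge3$. If a polynomial $p$ of degree at most $k$ satisfies $|p|\le1$ on $\Sigma$ and $|p'(0)|\ge\beta$, then $k\ge W(\beta)/16$.

**Proof.** Bernstein's growth inequality states that a polynomial of degree at most $k$ that is bounded by $1$ on $[-1,1]$ is bounded by $(2|z|+1)^k$ at any complex $z$. Applied to the segment $e^{i\theta}[0,L]$, it gives $\log|p|\le k\log7\le2k$ on $|z|\le L$.

In the unit half-disc, the harmonic measure of the arc at a point $z$ is at most $(4/\pi)|z|$. The two slanted segments of $\Sigma$ divide the disc $|z|<L$ into sectors of opening at most $\sigma\pi$. Map each sector onto a half-disc by a power of $z$, and apply the maximum principle to $\log|p|$. This gives
$$\log|p(z)|\le(8k/\pi)(|z|/L)^{1/\sigma},\qquad|z|\le L.$$
If $\omega>0$, the same argument in the two halves of the disc $|z|<\omega$ gives
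$$\log|p(z)|\le(32k/\pi^2)(\omega/L)^{1/\sigma}|z|/\omega,\qquad|z|\le\omega.$$
By the Cauchy estimate, $|p|\ge3$ somewhere on the circle $|z|=3/\beta$. Hence
$$k\ge\tfrac14(\beta L/3)^{1/\sigma}\max\{1,\beta\omega/3\}^{1-1/\sigma}\ge W(\beta)/16.\qquad\square$$

**Theorem 7.1.** Let $LD\ge3\varepsilon>0$ and $N+1<W(D/\varepsilon)/16$. Let $n$ be sufficiently large, and take $\Omega=R^n$ and $u^0=0$. Consider any deterministic method that accesses $F$ only through $N$ evaluations. Then there is an affine, monotone, $L$-Lipschitz mapping of type $(\theta,\omega)$, with a zero of norm $D$, for which the output of the method has a residual greater than $\varepsilon$.

**Proof.** Minimize $\max_{z\in\Sigma}|zq(z)|^2$ over the real polynomials $q$ of degree at most $N$ with $q(0)=1$. The minimum is attained. It exceeds $(\varepsilon/D)^2$, by Lemma 7.1 applied to $p(z)=(D/\varepsilon)zq(z)$.

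At a minimizer of this convex problem, a convex combination of the gradients of finitely many active functions vanishes. Hence there are points $z_i\in\Sigma$ and weights $c_i>0$ with sum $1$ such that

$$\sum_ic_i|z_iq(z_i)|^2>(\varepsilon/D)^2\qquad\text{for every such }q. \tag{40}$$

Let $B$ be the block diagonal matrix whose real $2\times2$ blocks represent multiplication by the $z_i$, and let $n'$ be its order. Let $x^*\in R^{n'}$ have the blocks $(D\sqrt{c_i},0)^T$. Put
$$V_0:=\{0\},\qquad V_j:=\operatorname{span}\{Bx^*,\dots,B^jx^*\}.$$
By (40), $\|B(x-x^*)\|>\varepsilon$ for every $x\in V_N$.

Take $n\ge n'+N+1$. For a linear isometry $U:R^{n'}\to R^n$, define
$$F(u):=UB(U^Tu-x^*).$$
Its Jacobian is normal, with eigenvalues in $\Sigma$, so its numerical range lies in the convex hull of $\Sigma$. Thus $F$ has the required properties, and $F(Ux^*)=0$.

We construct $U$ while the method runs. When the $j$th query $u_j$ is made, $U$ has been defined on $V_{j-1}$. We require $U(V_{j-1}^\perp)$ to be orthogonal to $u_1,\dots,u_j$, and we extend $U$ to $V_j$ accordingly. The dimension $n$ leaves room for this. Then $U^Tu_j\in V_{j-1}$, and the answer $F(u_j)\in UV_j$ does not depend on later choices.

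Treat the output as a last query $u_{N+1}$, and complete the definition of $U$. Then $U^Tu_{N+1}\in V_N$, so $\|F(u_{N+1})\|>\varepsilon$. □

By (11), a single prediction with stepsize $\beta$ has a residual of at most $2D/\beta$. For $\beta L\ge6$, any deterministic procedure for (8) therefore needs at least $W(\beta)/32-1$ evaluations in the worst case. Hence part (ii) of Theorem 6.1 is also of optimal order.

For $\theta=\pi/l$ and $\omega=0$, the mappings just constructed are $l$-cyclically monotone, by Example 2.2. Theorems 6.1 and 7.1 thus have the following consequence.

**Corollary 7.1.** Fix $l\ge3$. Consider solvable problems (1) of arbitrary dimension with an $l$-cyclically monotone, $L$-Lipschitz mapping. The best worst-case residual that a deterministic method can guarantee with $N$ evaluations has the exact order $LD\,N^{-(2-2/l)}$ as $N\to\infty$, with constants depending on $l$.

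## 8. Conclusions

A multistep prediction extends the contraction theorem of Ref. 1 to all stepsizes. For monotone Lipschitz mappings of type $(\theta,\omega)$ with $\theta$ fixed, its cost has the optimal order among deterministic methods in high dimension. In this class, nonlinear constrained problems therefore need no more evaluations, up to a constant, than affine equations.

The results concern numbers of evaluations and projections. The constants are large and are not uniform as $\theta\to\pi/2$, the MP method as stated stores all the iterates of a run, and no numerical experiments have been made. It would be of interest to reach the same order with bounded memory, and to treat an arbitrary convex region for the numerical range.
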